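# Learning Trees of $\ell_0$-Minimization Problems with Few Samples and Arbitrary Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Welper showed that hard classes of $\ell_0$-minimization problems can be learned along a tree of easier ones. For classes with $p$ components, the method uses $p^2\log^2p$ samples per node. A tree containing one given solution is known to exist under stable rank and condition number assumptions.

We improve both results. Suppose that each sample combines about $\bar t$ components, each component is built from boundedly many prerequisites, and each prerequisite is used at most $\Delta$ times. Then $O((p/\bar t+\Delta)\log p)$ samples per node suffice in polynomial time. This is optimal up to the logarithm on the second term and can be as small as $O(\log p)$. We also construct learnable trees for any matrix of sufficient rank, with up to half that rank in prescribed solutions. The rank condition is necessary up to a constant. Finally, the samples need not have mean zero, which yields a curriculum inside 1-in-3-SAT.

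## 1 Introduction

Given $A\in\mathbb R^{m\times n}$ and $b\in\mathbb R^m$, the problem
$$\min_{x\in\mathbb R^n}\|x\|_0\quad\text{subject to}\quad Ax=b\tag{1}$$
is $NP$-hard [11]. Its $\ell_1$ relaxation recovers all $t$-sparse solutions if and only if $A$ has the *null space property (NSP) of order $t$*,
$$\|v_T\|_1<\|v_{T^c}\|_1\qquad\text{for all }0\ne v\in\ker A,\ |T|\le t,$$
see [7]. Prior knowledge can replace this property. If $x=Xz$ for a known $X\in\mathbb R^{n\times p}$ and a $t$-sparse $z$, only $AX$ needs the NSP.

In [16], building on [15], Welper lets a student learn $X$ from right hand sides alone. She climbs a tree of matrices $X_i$, each a sparse combination of its children, and trains on combinations of about $\bar t\le t$ columns. That paper has two main results: such trees can be learned [16, Proposition 3.5], and one can be built around a given solution [16, Proposition 4.2]. Theorems 3.2 and 4.1 below strengthen them. For a bounded ratio $t/\bar t$, and suppressing constants, the comparison is as follows.

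| | [16] | This paper |
|---|---|---|
| Samples per inner node | $p^2\log^2p$ | $(p/\bar t+\Delta)\log p$ |
| Largest training sparsity $\bar t$ | $\sqrt p$ | $p^{1-\alpha}$ for any $\alpha>0$; $p$ if $\Delta$ is bounded |
| Training coefficients | mean zero | no centering required |
| Assumption on $A$ | blockwise stable rank, condition number | rank, optimal up to a constant |
| Prescribed solutions | one | up to $\operatorname{rank}(A)/2$ |
| Column scaling in the constructed tree | assumed available | $\ell_1$ normalization |

Here $\Delta\le p$ bounds how often a column of a child is used in its parent. The trees constructed in [16] and below have $\Delta=1$.

**Sparse Factorization.** The sample count in [16] comes from the dictionary learning method of Spielman, Wang and Wright [14]. Its analysis was improved by Luh and Vu [9], and then to $O(p\log p)$ samples by Adamczak [1] and by Błasiok and Nelson [5]. These bounds can be inserted into [16] directly. However, a method for general dictionaries needs at least $p$ samples just to see their column span. We go below this barrier by factorizing the sparse matrix that connects a node to its children.

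**Sparse Dictionaries.** Dictionaries that are sparse in a known base were proposed in [13]. Nguyen, Wong and Hegde [12] approximate incoherent ones with $\rho$-sparse columns from $\tilde O(\rho p)$ samples. The closest earlier result is by Murray and Tanner [10]. They recover a random binary expander with bounded row sums from $O((p/\bar t)\log^2p)$ samples, for $\bar t$ proportional to $p$ and coefficients with distinct subset sums. In contrast, our matrices are worst case and real valued. They may be badly conditioned and have dense rows, and the coefficients may be Boolean.

**Techniques.** Learning sparse graphs from co-occurrences appears in [2], and reading off isolated entries followed by peeling appears in [10]. Our regression step is a variant of $\ell_1$ decoding [6], analyzed along the lines of [1, 14]. The decoding step uses a cluster argument familiar from sparse codes [8]. The tree construction uses the expander matrices of [4].

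### 1.1 Notations

We write $[p]=\{1,\dots,p\}$, and $M_{K\cdot}$, $M_{\cdot K}$ for row and column restrictions. A vector is $s$-sparse if it has at most $s$ non-zero entries. To *recover* a matrix means to compute it up to permutation and non-zero scaling of its columns. Computations are exact, and running times count arithmetic operations and calls to a linear programming solver.

## 2 Easy and Hard Problems

### 2.1 Learning Prior Knowledge

A matrix $X\in\mathbb R^{n\times p}$ defines the class $\mathcal C=\{Xz:\|z\|_0\le t\}$. If $AX$ has the NSP of order $t$, every member of the class is found from its right hand side by
$$\min_z\|z\|_1\quad\text{subject to}\quad AXz=b.\tag{2}$$
The teacher provides the columns of $AXZ$, where $Z$ has the following distribution.

**Definition 2.1.** A matrix $Z\in\mathbb R^{p\times q}$ is a *$\theta$-sample* if $Z_{kj}=\Omega_{kj}R_{kj}$, where all variables are independent, the $\Omega_{kj}$ are Bernoulli with mean $\theta$, and the $R_{kj}$ are copies of a variable $R$ with
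$$\Pr[R=0]=0,\qquad \mathbb E|R|\ge\tfrac1{10},\qquad \Pr[|R|>\tau]\le2e^{-\tau^2/2}\quad(\tau>0).$$

This contains the model of [16], which has $\theta=\bar t/(2p)$ and $\mathbb ER=0$. It also allows $R\equiv1$.

Suppose that $X=X'W$, where the student knows $X'$ and $W$ has sparse columns. Solving (2) with $X'$ gives her the coefficients $WZ$. In [16] she forms the solutions $X'WZ$ and factorizes those. We let her factorize $WZ$ itself, so that both factors are sparse.

### 2.2 Results

**Theorem 2.2.** *For $\alpha\in(0,1)$ and $a\ge1$ there are $c,C,p_0>0$ with the following property. Let $p\ge p_0$, let $W\in\mathbb R^{N\times p}$ have $\rho$-sparse columns and $\Delta$-sparse rows, $\Delta\le p$, and let $Z\in\mathbb R^{p\times q}$ be a $\theta$-sample with $\theta\ge1/p$. Assume one of the following.*

*(a) The columns of $W$ are non-zero and pairwise non-parallel, $\theta\rho\Delta^3\le1/20$, and*
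$$q=\lceil C\theta^{-1}\log p\rceil.$$

*(b) $W$ has full column rank, $\theta\le p^{-\alpha}$, $\rho\le p^c$, and*
$$q=\lceil C(\rho\theta^{-1}+\Delta)\log p\rceil.$$

*Then a polynomial time algorithm* SparseFactor*, given $WZ$ and $p,\theta,\rho,\Delta$, recovers $W$ with probability at least $1-p^{-a}$.*

The degree of the polynomial may depend on $\alpha$ and $a$. Nothing is assumed about the size of the entries of $W$ or its condition number.

In case (a), every column appears in isolation often enough to be found by a vote. This fails in case (b), because a dense row can be a mixture of many columns in every sample. There, full rank implies that half of the rows of $Z$ can be decoded from the sparse rows of $W$ alone. We remove their contribution by a robust regression, which creates new sparse rows, and repeat. The proof is in Appendix A.1.

## 3 Iterative Learning

### 3.1 Learnable Trees

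Consider matrices $X_i\in\mathbb R^{n\times p}$ on a tree $\mathcal I$ with root $0$. For an inner node, let $X_{\operatorname{child}(i)}$ be the concatenation of the children's matrices and suppose that
$$X_i=X_{\operatorname{child}(i)}W_i.$$
For a leaf, set $W_i=X_i$. Let $W_i$ have $\rho_i$-sparse columns and $\Delta_i$-sparse rows, with bounds known to the student. As in [16], she has a routine Scale that rescales each column. Up to sign, its output depends only on the line spanned by the column.

**Definition 3.1.** The tree is *learnable* with sparsities $\bar t\le t$ if

1. every $X_i$ has full column rank;
2. at every inner node, $\rho_i\bar t\le t$ and $A\operatorname{Scale}(X_{\operatorname{child}(i)})$ has the NSP of order $t$;
3. at every leaf, a solver SolveL returns $X_iz$ from $AX_iz$ for all $\bar t$-sparse $z$.

These are the structural conditions of [16, Definition 3.4], with a slightly lower NSP order. The student works from the leaves to the root.

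> **Algorithm 1 (training at node $i$).** The input is $AX_iZ_i$, for a fresh $\theta$-sample $Z_i\in\mathbb R^{p\times q_i}$ with $\theta=\bar t/(2p)$.
>
> 1. At a leaf, set $X'=I$ and apply SolveL to every sample. Otherwise, let $X'$ be the concatenated outputs of the children and solve (2) with $X'$ for every sample.
> 2. Collect the resulting vectors in a matrix $Y$.
> 3. Return $\operatorname{Scale}(X'\cdot\operatorname{SparseFactor}(Y))$.

**Theorem 3.2.** *For $\alpha\in(0,1)$ and $a\ge1$ there are $c,C,p_0>0$ with the following property. Consider a learnable tree with $p\ge p_0$ and $\bar t\ge C\log p$, in which every node satisfies one of*

*(a) $\ \bar t\rho_i\Delta_i^3\le p/10\ $ and $\ q_i\ge C\,(p/\bar t)\log p$;*

*(b) $\ \bar t\le p^{1-\alpha}$, $\ \rho_i\le p^c\ $ and $\ q_i\ge C\,(\rho_ip/\bar t+\Delta_i)\log p$.*

*Then Algorithm 1 recovers all $X_i$ with probability at least $1-2|\mathcal I|p^{-a}$. Apart from the calls to* SolveL*, it runs in polynomial time.*

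The proof is in Appendix A.2. Since $\Delta_i=p$ is allowed, case (b) applies to all inner nodes of any tree in [16, Proposition 3.5] with $t/\bar t\le p^c$, and to all leaves with $p^c$-sparse columns. For denser nodes outside case (a) we claim no improvement, and one can keep the earlier factorization there.

For $\rho_i=2$ and $\Delta_i=1$, case (a) permits $\bar t=p/20$. Then $O(\log p)$ samples determine all $p$ columns of the node.

### 3.2 Cost

The next result is proved in Appendix A.3.

**Proposition 3.3.** *Let $0<\bar t\le p$ and $1\le\Delta\le p$, and let the root have two children with $AX_{\operatorname{child}(0)}$ injective. Suppose that*
$$q<\max\Big\{\frac{p\log p}{2\bar t},\ \Delta\Big\}.$$
*There is a distribution on matrices $W_0$ of full column rank, with $2$-sparse columns and $\Delta$-sparse rows, for which no method recovers $X_0$ from $q$ samples with probability above $e^{-\sqrt p}$. This holds even if the children and $Z_0$ are revealed.*

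Thus, for bounded $\rho_i\ge2$, Theorem 3.2 is optimal up to a constant when $\Delta_i=O(p/\bar t)$, and up to a factor $\log p$ in general.

## 4 A Tree Construction

### 4.1 Tree Result

In [16, Proposition 4.2], one solution $x$ is cut into $2^L$ pieces with supports $J$, which form the columns of a matrix $S$. A tree of depth $L$ is obtained if $AS$ is injective, $t\lesssim\sqrt p$, and
$$\min_J\frac{\|A_{\cdot J}\|_F^2}{\|A_{\cdot J}\|^2}\gtrsim t\,\kappa(AS)\Big(L+\log\frac{cp}t\Big),\tag{3}$$
where $\kappa$ is the condition number. We show that only the rank of $A$ matters.

**Theorem 4.1.** *There is an absolute constant $C$ with the following property. Let $1\le p_*\le p\le n$, $1\le t\le p$ and $L\ge1$. Let $X_*\in\mathbb R^{n\times p_*}$ be any matrix with $s$-sparse columns such that $AX_*$ is injective. Assume that*
$$\operatorname{rank}A\ge2p_*+Ct\log(ep/t),\tag{4}$$
*or that $p=p_*$ and $\operatorname{rank}A\ge2p$. Let* Scale *normalize columns in $\ell_1$. Then there is a complete binary tree of depth $L$ of matrices $X_i\in\mathbb R^{n\times p}$ with full column rank such that*

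1. *the first $p_*$ columns of $X_0$ equal $X_*$;*
2. *every inner node is the sum of its two children, so that $\rho_i=2$ and $\Delta_i=1$;*
3. *$A\operatorname{Scale}(X_0)$ and all $A\operatorname{Scale}(X_{\operatorname{child}(i)})$ have the NSP of order $t$;*
4. *at depth $\ell$, the first $p_*$ columns are $(2^{-\ell}s+3)$-sparse, and the others are $(2^{L-\ell+1}+C\log(ep/t))$-sparse.*

*In particular, given a leaf solver, the tree is learnable for every $\bar t\le t/2$.*

The proof is in Appendix A.4. The left hand side of (3) is at most $\operatorname{rank}A$. Hence, up to constants, (3) implies (4) with $p_*=1$. Conversely, for $t\ge2$, Lemma B.3 shows that Item 3 forces $\operatorname{rank}A\gtrsim t\log(ep/t)$. Since also $\operatorname{rank}A\ge p_*$, **condition (4) is necessary up to a constant factor.**

**Remark 4.2.** Our additional columns are structured, whereas those in [16] are random. Random columns can be included in $X_*$. Indeed, if $x$ solves (1), the entire root built for $x$ in [16] is an admissible $X_*$ with $p=p_*$. It is supported on $\operatorname{supp}x$, where $A$ is injective, and two disjointly supported leaves of full rank force $2p\le\|x\|_0\le\operatorname{rank}A$.

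As in [16], we do not claim in general that all members of all classes are global minimizers of (1). They are if all columns in the tree are $s'$-sparse and any $2ts'$ columns of $A$ are independent.

### 4.2 Tree Extension

It remains to supply the leaves. Following [16, Section 4.2], we teach their columns one at a time. Assume that $A$ has no zero or parallel columns. Removing such redundant columns does not change the optimal value of (1).

**Lemma 4.3.** *A vector $y$ with $Ay\neq0$ can be taught, up to scaling, by a binary tree of $2\|y\|_0-1$ one-column classes with $1$-sparse leaves and one non-zero sample per class.*

*Proof.* If $y$ is $1$-sparse, the student compares the sample with the columns of $A$. Otherwise, some $j\in\operatorname{supp}y$ has $A_{\cdot j}$ not parallel to $Ay$. The vectors $y_je_j$ and $y-y_je_j$ then have independent images under $A$, and we teach them by induction. A non-zero multiple of $Ay$ now determines the same multiple of $y$ through a linear system in two unknowns. ∎

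Such one-column classes could convey any matrix. With Theorem 4.1 they are needed only for very sparse vectors, and all other classes have the full size $p$.

**Corollary 4.4.** *In Theorem 4.1, let $s\ge2$ and $L=\lceil\log_2s\rceil$. With the constants of Theorem 3.2, let $p\ge p_0$ and $C\log p\le\bar t\le\min\{t/2,p/20\}$. Then, without a leaf solver, the student recovers $X_0$ in polynomial time with probability at least $1-4sp^{-a}$. She uses $O(ps\log(ep/t))$ samples in total, and $O(ps)$ if $p=p_*$. Afterwards, (2) solves every problem in the root class.*

*Proof.* There are fewer than $2s$ leaves. Their columns are $O(\log(ep/t))$-sparse, and $4$-sparse if $p=p_*$. They have non-zero images by the NSP, so Lemma 4.3 applies. At each of the fewer than $2s$ inner nodes, the induction step of Theorem 3.2(a) uses $O(p)$ samples and fails with probability at most $2p^{-a}$. ∎

### 4.3 Construction Idea

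Cutting every column of $X_*$ in half gives $X_*=H+(X_*-H)$. The halves may have dependent images under $A$. We therefore use
$$X_*=(H+\tau U)+(X_*-H-\tau U),$$
where the columns of $U$ are unit vectors. The extra entries cancel in the parent and make the children independent. They cost one entry per column, and they do not accumulate because the next level halves them too. The remaining $p-p_*$ columns come from an expander placed on independent columns of $A$, where the conditioning of $A$ has no effect on the kernel.

## 5 Applications

Encode a 1-in-3-SAT formula in $\nu$ variables by a $0/1$ matrix $A$ with one column per literal. Each clause gives a row with ones at its three literals, and each variable gives a row with ones at its two literals. The satisfying assignments are the Boolean solutions of $Ax=\mathbf 1$.

The curricula in [16] leave this problem class because they need mean zero coefficients. Section 5.3.3 of that paper leaves open whether a curriculum within 1-in-3-SAT exists. Since $A$ is fixed and $b$ must vary, we take this to mean that all training right hand sides and solutions are Boolean.

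For Boolean $b$, a row with entry $0$ forces its unknowns to vanish, and a row with entry $1$ asks for exactly one of at most three unknowns. So this is again a 1-in-3-SAT instance, with some entries fixed to false. If it is satisfiable, its Boolean solutions are exactly the minimizers of (1). Indeed, every variable row with entry $1$ needs its own non-zero unknown, and a solution with no further non-zero entries is Boolean.

**Corollary 5.1.** *Consider a satisfiable formula with $\nu=2^Lp$ variables, $p\ge p_0$. There is a binary curriculum of depth $L$ in which all training right hand sides are Boolean and all training solutions are Boolean global minimizers of (1). It uses $p$ one-literal samples per leaf and $O(\log p)$ samples per inner node. With probability at least $1-2^{L+1}p^{-a}$, the student finds a satisfying assignment in polynomial time.*

*Proof.* Let $x$ be a Boolean solution of $Ax=\mathbf 1$. Parallel columns of $A$ are equal and belong to the two literals of one variable. In that case we let both $x$ and the student use the positive literal.

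Distribute the $\nu$ unit vectors in the support of $x$ among the leaves, $p$ for each, and let every inner node be the sum of its children. Then $X_0\mathbf 1=x$. The variable rows show that $A$ is injective on $\operatorname{supp}x$. The columns of $X_0$, and of each $X_{\operatorname{child}(i)}$, are non-zero and have disjoint supports. So $AX_0$ and $AX_{\operatorname{child}(i)}$ are injective, and we may take $t=p$.

Teach the leaves column by column. At the inner nodes use Theorem 3.2(a) with $R\equiv1$ and $\bar t=p/20$. For Boolean $z$, the vector $X_iz$ is Boolean and at most $x$ entrywise. Hence $AX_iz\le\mathbf 1$ is Boolean, too. ∎

Other values of $\nu$ are handled by adding unused variables.

## 6 Conclusion

The number of samples needed for a class is governed by how often its components are sampled and how often its prerequisites are reused. It can be exponentially smaller than the number of components. The existence of a curriculum for given independent solutions depends only on the rank of $A$. Some questions remain:

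- Can the logarithm on $\Delta$ in Theorem 3.2 be removed in polynomial time?
- Does case (b) extend to all $\rho$, or to $\bar t$ proportional to $p$?
- Our algorithms use exact zero tests. Versions for noisy samples will need quantitative assumptions on $A$ and the $W_i$.

## A Details and Proofs

### A.1 Sparse Factorization: Theorem 2.2

Throughout, $d=\theta q$ and $z$ denotes a column of $Z$. An index $k$ is *active* in sample $j$ if $Z_{kj}\ne0$. We use Chernoff's bounds in the following form. For a binomial variable $B$ and $0<\epsilon\le1$,
$$\Pr[B\ge(1+\epsilon)\mu]\le e^{-\epsilon^2\mu/3}\ \text{ if }\mathbb EB\le\mu,\qquad \Pr[B\le(1-\epsilon)\mu]\le e^{-\epsilon^2\mu/2}\ \text{ if }\mathbb EB\ge\mu.$$

#### A.1.1 Matrices with Sparse Rows

**Lemma A.1.** *Let $M$ be a fixed matrix with at most $p$ columns. Let its columns be $\rho$-sparse and its rows $D$-sparse, with $\theta\rho D^3\le1/20$, and let $Z$ be a $\theta$-sample of matching size. With probability at least $1-4(\rho p)^2e^{-d/300}$, a polynomial time algorithm computes from $Y=MZ$ all lines spanned by non-zero columns of $M$. It also decides for each line whether it contains one non-zero column or several.*

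*Proof.* Call two rows of $M$ *neighbors* if their supports intersect. In particular, a non-zero row is its own neighbor. Let $U_i$ be the union of the supports of the neighbors of row $i$, so that $|U_i|\le\rho D^2$. A sample is *crowded* for $i$ if it has two distinct active indices $k\in\operatorname{supp}M_{i\cdot}$ and $l\in U_i$. This has probability at most $\rho D^3\theta^2\le\theta/20$.

There are at most $\rho p$ non-zero rows. By Chernoff's bounds, the following hold with the stated probability.

1. Every index is active in between $0.9d$ and $1.1d$ samples.
2. For every row, at most $0.1d$ samples are crowded.
3. For any two rows that are not neighbors, at most $0.1d$ samples have an active index in each of the two supports. For one sample, this event has probability at most $D^2\theta^2\le\theta/20$.

If $M_{ik}\neq0$, then by 1 and 2 there are at least $0.8d$ samples $j$ in which $k$ is the only active index of $U_i$. For these samples,
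$$Y_{i'j}=M_{i'k}Z_{kj}\qquad\text{for all neighbors }i'\text{ of }i.\tag{5}$$
Together with 3, this shows that $i$ and $i'$ are neighbors if and only if $Y_{ij}Y_{i'j}\ne0$ for at least $d/2$ samples. So the algorithm knows all neighbors.

Now fix $i$. Every sample with $Y_{ij}\ne0$ votes for the line spanned by $Y_{\cdot j}$, after all entries outside the neighbors of $i$ are set to zero. If $M_{ik}\ne0$, all rows in the support of $M_{\cdot k}$ are neighbors of $i$. So by (5), a voting sample that is not crowded votes for the line of its single active column in $U_i$.

Consider a line on which the $i$-th coordinate does not vanish. It receives at most $0.1d$ votes if it contains no non-zero column. It receives between $0.8d$ and $1.2d$ votes if it contains one, and at least $1.6d$ if it contains several. Thresholds at $d/2$ and $3d/2$, applied for every $i$, give the result. ∎

With $M=W$ and $D=\Delta$, this proves Theorem 2.2(a), since $\rho\le1/\theta\le p$.

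For the rest of Appendix A.1 we assume (b) and set
$$\beta=\Big\lceil\frac{2(a+4)}\alpha\Big\rceil,\qquad D=4\beta\rho,\qquad c=\frac\alpha{16\beta},\qquad \lambda=\frac1{500\sqrt{1+\theta\Delta}}.$$
We first choose $C$ and then $p_0$ sufficiently large, depending on $\alpha$ and $a$. Then
$$d\ge C(\rho+\theta\Delta)\log p,\qquad q\le p^2,\qquad(\rho D)^{2\beta}\le p^{\alpha/2},\qquad\theta\rho D^3\le\tfrac1{20}.\tag{6}$$

#### A.1.2 Removing Known Rows of $Z$

Suppose that the rows $Z_{k\cdot}$, $k\in K$, are known. For a row $y$ of $WZ$, we solve the linear program
$$\min_{u\in\mathbb R^K}\ \|y-u^TZ_{K\cdot}\|_1+\lambda\sum_{k\in K}|u_k|\,\|Z_{k\cdot}\|_1.\tag{7}$$
Rescaling a row $Z_{k\cdot}$ only rescales $u_k$. Hence it is enough to know these rows up to scaling.

**Lemma A.2.** *Fix $K\subset[p]$ and a $\Delta$-sparse $w\in\mathbb R^p$ with $\|w_{K^c}\|_0\le1/(8\theta)$. With probability at least $1-p^{-a-3}$, the unique minimizer of (7) for $y=w^TZ$ is $w_K$.*

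*Proof.* We may assume that $K\ne\emptyset$. Let $T=K\cap\operatorname{supp}w$, and let $\phi(h)=\mathbb E|\langle h,z_K\rangle|$ for $h\in\mathbb R^K$.

We first bound $\phi$ from below. Let $\xi=z-z'$, where $z'$ is an independent copy of $z$. The entries of $\xi$ are independent and symmetric, with $\Pr[\xi_k\ne0]\le2\theta$ and $\mathbb E|\xi_k|\ge2\theta(1-\theta)\mathbb E|R|\ge\theta/10$. The inequalities of Khintchine, Cauchy–Schwarz and Jensen give
$$\phi(h)\ge\frac1{2\sqrt2}\,\mathbb E\Big(\sum_{k\in T}h_k^2\xi_k^2\Big)^{1/2}\ge\frac1{2\sqrt2}\sum_{k\in T}|h_k|\,\mathbb E\frac{|\xi_k|}{\sqrt{1+\|\xi_{T\setminus\{k\}}\|_0}}\ge\frac{\theta\|h_T\|_1}{40\sqrt{1+\theta\Delta}}.\tag{8}$$

Let $E$ be the set of samples with an active index in $\operatorname{supp}w\setminus K$. Its expected size is at most $q/8$, so $|E|\le q/4$ except with probability $e^{-q/24}$. The set $E$ is independent of $Z_{K\cdot}$. Condition on it and apply Lemma B.1 with $\tau=(a+4)\log p$ to the sample sets $Q=[q]$ and $Q=E$. By (6), for large $C$,
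$$\big|\,\|h^TZ_{KQ}\|_1-|Q|\phi(h)\big|\le\frac{\lambda d}{100}\|h\|_1\qquad\text{for all }h\text{ and both }Q.\tag{9}$$
The total failure probability is at most $e^{-q/24}+2p^{-a-4}\le p^{-a-3}$. Since $1/10\le\mathbb E|R|\le\sqrt{2\pi}$, the choice $h=e_k$ in (9) gives $d/20\le\|Z_{k\cdot}\|_1\le3d$.

The residual $y-w_K^TZ_{K\cdot}$ is supported on $E$. So passing from $w_K$ to $w_K+h$ increases the objective by at least
$$\|h^TZ_{K\cdot}\|_1-2\|h^TZ_{KE}\|_1+\lambda\sum_{k\in K}|h_k|\|Z_{k\cdot}\|_1-2\lambda\sum_{k\in T}|h_k|\|Z_{k\cdot}\|_1.$$
By (9), this is at least
$$\Big(\frac q2\phi(h)-6\lambda d\|h_T\|_1\Big)+\Big(\frac1{20}-\frac3{100}\Big)\lambda d\|h\|_1.$$
The first bracket is non-negative by (8), and the second term is positive for $h\ne0$. ∎

#### A.1.3 Recognizing Sparse Rows

**Lemma A.3.**

1. *Fix $v\in\mathbb R^p$. With probability at least $1-p^{-a-3}$, we have $\|v^TZ\|_0<(D+\frac12)d$ if and only if $\|v\|_0\le D$.*
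2. *With probability at least $1-p^{-a-3}$, all $v$ with $1/(8\theta)<\|v\|_0\le2\Delta$ simultaneously satisfy $\|v^TZ\|_0>(D+\frac12)d$.*

*Proof.* For every integer $1\le\sigma\le\min\{\|v\|_0,1/\theta\}$ we have
$$\Pr[\langle v,z\rangle\ne0]\ge\sigma\theta(1-\sigma\theta).\tag{10}$$
To see this, choose $\sigma$ indices in the support of $v$ and condition on all other entries of $z$. If these contribute zero to the inner product, it suffices that exactly one chosen index is active. Otherwise it suffices that none is. Both events have at least the stated probability.

*Item 1.* If $\|v\|_0\le D$, the binomial variable $\|v^TZ\|_0$ has mean at most $Dd$. Otherwise, (10) with $\sigma=D+1$ shows that its mean is at least $(D+\frac34)d$, because $(D+1)^2\theta\le1/4$. In both cases the test fails with probability at most $e^{-d/(64D)}\le p^{-a-3}$.

*Item 2.* Fix $T\subset[p]$ with $1/(8\theta)<|T|\le2\Delta$ and $B\subset[q]$ with $|B|\le2\Delta$. Condition on the samples in $B$, and let $V\subset\mathbb R^T$ be the span of $Z_{Tj}$, $j\in B$.

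Suppose that $V^\perp$ contains a vector without zero entries. By (10) with $\sigma=\lceil1/(8\theta)\rceil$, each of the at least $q/2$ other samples has $Z_{Tj}\notin V$ with probability at least $1/10$. Hence at least $q/40$ of them do, except with probability $e^{-q/160}$. There are at most $((p+1)(q+1))^{2\Delta}\le p^{8\Delta}$ pairs $(T,B)$, and $q\ge C\Delta\log p$. So this implication holds for all pairs with the stated probability.

Now let $v$ have support $T$. Choose $B$ to index a basis of the span of all $Z_{Tj}$ that are orthogonal to $v_T$. Then $v_T\in V^\perp$, and each sample outside $V$ gives a non-zero entry of $v^TZ$. Thus $\|v^TZ\|_0\ge q/40$, which exceeds $(D+\frac12)\theta q$ by (6). ∎

#### A.1.4 Decoding New Rows of $Z$

Given $K\subsetneq[p]$, call a row of $W$ *light* if it has at most $D$ non-zero entries outside $K$. Let $M^K$ be the submatrix of $W$ formed by the light rows and the columns outside $K$. Call a column of $M^K$ *free* if it is not a linear combination of fewer than $2\beta$ other columns. A free column is non-zero and is the only non-zero column on its line.

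**Lemma A.4.** *At least half of the columns of $M^K$ are free.*

*Proof.* Let $p'=p-|K|$. The matrix $W_{\cdot K^c}$ has at most $\rho p'$ non-zero entries, so at most $\rho p'/D=p'/(4\beta)$ rows are not light. Since this matrix is injective, $\dim\ker M^K\le p'/(4\beta)$.

Every column that is not free lies in the support of a $2\beta$-sparse kernel vector. Choose a basis of the span of all such vectors from among them. The union of its supports contains all columns that are not free, and it has at most $2\beta\cdot p'/(4\beta)=p'/2$ elements. ∎

Join two columns of $M^K$ by an edge if their supports intersect. For a free column $k$, let $B_k$ be the set of columns within distance $2\beta$ of $k$. Then $|B_k|\le(\rho D)^{2\beta}\le p^{\alpha/2}$, and therefore
$$\Pr[\text{some sample has more than }\beta\text{ active indices in }B_k]\le q\,p^{-\alpha\beta/2}\le p^{-a-2}.\tag{11}$$

**Lemma A.5.** *Assume that the algorithm of Lemma A.1 succeeds for $M=M^K$, and that the event in (11) occurs for no free column. Then the rows $Z_{k\cdot}$ of exactly the free columns $k$ can be computed, up to scaling, from $Y=MZ_{K^c\cdot}$ in polynomial time.*

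*Proof.* From the output of Lemma A.1, build a matrix $\hat M$ with one column for every line that contains one non-zero column of $M$, and two columns for every line that contains several. The free columns of $\hat M$ and $M$ correspond to each other, say $\hat M_{\cdot k}=\gamma_kM_{\cdot k}$. They are found by testing $p^{O(\beta)}$ subsets.

For free $k$, let $H_k$ be the union of the supports of all columns within distance $2\beta-1$ of $k$. Parallel columns have equal supports, so $H_k$ can be computed from $\hat M$. Every column of $M$ that meets $H_k$ belongs to $B_k$.

For each sample $j$, we try all supports to find a $\beta$-sparse $u$ with
$$(\hat Mu)_{H_k}=Y_{H_kj}.$$
Such a $u$ exists: the restriction $\tilde z$ of the sample to $B_k$ is $\beta$-sparse and satisfies $(M\tilde z)_{H_k}=Y_{H_kj}$. We claim that every such $u$ has $\gamma_ku_k=Z_{kj}$, which proves the lemma.

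Write $\hat Mu=Mu'$ with $\beta$-sparse $u'$ and $u'_k=\gamma_ku_k$. Then $v=u'-\tilde z$ is $2\beta$-sparse and $(Mv)_{H_k}=0$. Suppose that $v_k\ne0$, and let $S$ be the connected component of $k$ in the graph induced on $\operatorname{supp}v$. All columns in $S$ are within distance $2\beta-1$ of $k$, so their supports lie in $H_k$. No other column in $\operatorname{supp}v$ meets these supports. Hence $M_{\cdot S}v_S=0$, which contradicts the freeness of $k$. ∎

#### A.1.5 Proof of Theorem 2.2(b)

Start with $K=\emptyset$ and repeatedly add the free columns of $M^K$ to $K$. By Lemma A.4 we reach $K=[p]$ after at most $1+\log_2p$ rounds. This sequence of sets depends only on $W$, not on $Z$. We may therefore take a union bound over the failure of

- Lemma A.2, where it applies, and Lemma A.3(1) for $v=w_{K^c}$ extended by zero, for all rows $w$ of $W$ and all $K$ in the sequence;
- Lemma A.3(2);
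- Lemma A.1 for every $M^K$;
- the bound of $\beta$ active indices in $B_k$, for every $k$ in the round in which it is added.

The first item concerns at most $(\rho p+1)(2+\log_2p)\le p^2$ distinct pairs $(w,K)$. With (6) and (11), the total failure probability is at most $p^{-a}$. Assume that no failure occurs.

We show that the algorithm can follow the sequence. Suppose it knows the rows of $Z_{K\cdot}$ up to order and scaling. For each row $y=w^TZ$ of the input, it computes a minimizer $u$ of (7). It *accepts* the row if
$$\|u\|_0\le\Delta\qquad\text{and}\qquad\|y-u^TZ_{K\cdot}\|_0<(D+\tfrac12)d.$$
There are two cases.

- If $\|w_{K^c}\|_0\le1/(8\theta)$, then $u=w_K$ by Lemma A.2, and the residual is $w_{K^c}^TZ_{K^c\cdot}$. By Lemma A.3(1), the row is accepted if and only if it is light.
- If $\|w_{K^c}\|_0>1/(8\theta)$, the row is not light, because $D\le1/(8\theta)$. If $\|u\|_0\le\Delta$, then $v=w-u$ satisfies $1/(8\theta)<\|v\|_0\le2\Delta$. By Lemma A.3(2), the row is rejected.

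Thus the accepted residuals form exactly the matrix $M^KZ_{K^c\cdot}$. Lemma A.5 provides the rows of $Z$ for the next set in the sequence.

Once $K=[p]$, Lemma A.2 shows that (7) returns every row of $W$, up to one common permutation and scaling of the columns. ∎

### A.2 Learnable Trees: Theorem 3.2

We discard surplus samples, so that $q_i\le p^2$ is the number required by Theorem 2.2. Each column of $Z_i$ has $\bar t/2$ non-zero entries in expectation. So all columns are $\bar t$-sparse except with probability $q_ie^{-\bar t/6}\le p^{-a}$.

At a leaf, Algorithm 1 then obtains $Y=X_iZ_i$, and we set $W'=X_i$.

At an inner node, condition on the samples of all descendants and assume that the children have been recovered. Then $X'$ equals $\operatorname{Scale}(X_{\operatorname{child}(i)})$ up to order and signs, so $AX'$ has the NSP of order $t$. Moreover, $X_i=X'W'$, where $W'$ arises from $W_i$ by permuting and scaling rows. The matrix $W'$ is independent of $Z_i$. The columns of $W'Z_i$ have at most $\rho_i\bar t\le t$ non-zero entries, so (2) returns $Y=W'Z_i$.

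In both cases, $W'$ has full column rank because $X_i$ does. With $\theta=\bar t/(2p)$, conditions (a) and (b) imply the corresponding conditions of Theorem 2.2. Hence $W'$, and with it $X_i$, is recovered except with a further probability $p^{-a}$. A union bound over the nodes completes the proof. ∎

### A.3 Lower Bound: Proposition 3.3

Take $W_0=\begin{bmatrix}I_p\\V\end{bmatrix}$ with $V\in\mathbb R^{p\times p}$. Since $X_{\operatorname{child}(0)}$ is injective, recovering $X_0$ means recovering $W_0$. The identity block fixes order and scaling, so this determines $V$ exactly. All data are functions of $Z_0$ and $VZ_0$.

Suppose that $q<p\log p/(2\bar t)=\log p/(4\theta)$. Let $V$ be diagonal, with independent entries uniform on $[1,2]$. Since $\theta\le1/2$, each row of $Z_0$ vanishes with probability $(1-\theta)^q\ge e^{-2\theta q}\ge p^{-1/2}$. So some row vanishes with probability at least $1-e^{-\sqrt p}$. Given the data, the corresponding entry of $V$ is still uniform, and it is guessed with probability zero.

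Suppose instead that $q<\Delta$. Let $V$ have $\Delta$ independent entries uniform on $[1,2]$ at fixed positions of its first row, and zeros elsewhere. The data impose at most $q$ linear conditions on these entries. Almost surely, their conditional distribution is uniform on a slice of $[1,2]^\Delta$ of positive dimension. Again they are guessed with probability zero. ∎

### A.4 Model Tree: Theorem 4.1

**Lemma A.6.** *Let $B\in\mathbb R^{m\times n}$ have rank at least $2p_*$. Let $S\in\mathbb R^{n\times p_*}$ have $\sigma$-sparse columns, with $BS$ injective. Then $S=S'+S''$, where $S'$ and $S''$ have $(\lceil\sigma/2\rceil+1)$-sparse columns and $B[S',S'']$ is injective.*

*Proof.* Extend the columns of $BS$ by columns of $B$. This gives a matrix $U$ of $p_*$ unit vectors such that $B[S,U]$ is injective. Let $H$ keep half of the non-zero entries of each column of $S$, rounded up. Set $S'=H+\tau U$ and $S''=S-S'$. These matrices have the stated sparsity.

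The matrices $B[S',S'']$ and $B[S,H+\tau U]$ have the same column span. Choose a non-zero maximal minor of $B[S,U]$. The corresponding minor of $B[S,H+\tau U]$ is a polynomial in $\tau$ with this leading coefficient. So all but finitely many $\tau$ work. ∎

*Proof of Theorem 4.1.* If $p>p_*$, let $G\in\{0,1\}^{g\times(p-p_*)}$ consist of $p-p_*$ columns of the matrix in Lemma B.2. It has $\delta$ ones per column and the NSP of order $t$. If $p=p_*$, set $g=0$ and omit all additional columns below. In both cases $\operatorname{rank}A\ge2p_*+2g$.

Choose $J\subset[n]$ with $|J|=2g$ such that $[AX_*,A_{\cdot J}]$ is injective. Let $\Pi$ be the orthogonal projector whose kernel is the range of $A_{\cdot J}$. Then $B=\Pi A$ has rank at least $2p_*$, and $BX_*$ is injective.

*Prescribed columns.* Start from $S_0=X_*$ and apply Lemma A.6 recursively. For every inner node $i$ with children $j,l$, this gives $S_i=S_j+S_l$ with $B[S_j,S_l]$ injective. The column sparsity $\sigma_\ell$ at depth $\ell$ satisfies $\sigma_{\ell+1}\le(\sigma_\ell+3)/2$. Hence $\sigma_\ell\le2^{-\ell}s+3$.

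*Additional columns.* Start from any non-zero $u_0\in\mathbb R^2$ and recursively write $u_i=u_j+u_l$ with linearly independent $u_j,u_l$. Let $F_i\in\mathbb R^{n\times(p-p_*)}$ equal $u_i\otimes G$ on the rows $J$ and vanish elsewhere. Then $F_i=F_j+F_l$, and every column of $F_i$ has $\ell_1$ norm $\delta\|u_i\|_1$.

*Null space property.* Consider a kernel vector of $A\operatorname{Scale}([S_j,F_j,S_l,F_l])$. Applying $\Pi$ shows that its coefficients on $S_j$ and $S_l$ vanish. Since $A_{\cdot J}$ is injective, the remaining coefficients $v_j,v_l$ satisfy
$$\frac{u_j}{\|u_j\|_1}\otimes Gv_j+\frac{u_l}{\|u_l\|_1}\otimes Gv_l=0.$$
By independence of $u_j$ and $u_l$, we have $Gv_j=Gv_l=0$. Adding the NSP inequalities of $G$ for $v_j$ and $v_l$ gives the NSP of order $t$. The same argument applies to $A\operatorname{Scale}([S_0,F_0])$.

The NSP of order $t$ says that a matrix has no kernel vector in the compact set
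$$\{v:\ \|v\|_1=1,\ \|v_T\|_1\ge\tfrac12\text{ for some }|T|\le t\}.$$
It is therefore an open condition. As Scale is continuous at matrices with non-zero columns, all the properties just shown survive small perturbations of the $F_i$.

*Full column rank.* Since $p\le n$, every node $i$ has a matrix $Q_i$ of $p-p_*$ unit vectors such that $[S_i,Q_i]$ is injective. Assign to each leaf itself, and to each inner node the rightmost leaf of its left subtree. Every leaf is assigned at most twice. Let $\mathcal J_i$ be the set of nodes whose assigned leaf lies in the subtree of $i$, and define
$$X_i=\Big[S_i,\ F_i+\sum_{j\in\mathcal J_i}\epsilon_jQ_j\Big].$$
For an inner node, $\mathcal J_i$ is the disjoint union of the sets of its children. So $X_i$ is the sum of its children.

Because $i\in\mathcal J_i$, some maximal minor of $X_i$ has a non-zero coefficient at $\epsilon_i^{p-p_*}$. It is thus a non-zero polynomial in $(\epsilon_j)_j$. We can choose the $\epsilon_j$ arbitrarily small and outside the zero sets of these finitely many polynomials. Then all $X_i$ have full column rank, and Items 1–3 hold.

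Finally, $|\mathcal J_i|\le2^{L-\ell+1}$ at depth $\ell$. So the additional columns are $(2\delta+2^{L-\ell+1})$-sparse, which gives Item 4. ∎

## B Technical Supplements

We use three known results. The first does not require centered coefficients.

**Lemma B.1** ([1, Proposition 2.1]). *Let $Z$ be a $\theta$-sample with at most $p$ rows and $q'$ columns, and let $z$ be distributed like one column. There is an absolute constant $C_0$ such that for every $\tau\ge\max\{2,\log p\}$, with probability at least $1-e^{-\tau}$,*
$$\big|\,\|h^TZ\|_1-q'\,\mathbb E|\langle h,z\rangle|\,\big|\le C_0\big(\sqrt{\theta q'\tau}+\tau\big)\|h\|_1\qquad\text{for all }h.$$

**Lemma B.2** ([4], see also [7, Chapter 13]). *For $1\le t\le p$ there is a matrix in $\{0,1\}^{g\times p}$ with exactly $\delta$ ones per column and the NSP of order $t$, where $g\le Ct\log(ep/t)$ and $\delta\le C\log(ep/t)$ for an absolute constant $C$.*

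This is the adjacency matrix of a lossless expander. For $t\ge p/4$ the identity suffices.

**Lemma B.3.** *If a matrix with $p$ columns and rank $r$ has the NSP of order $t$, with $2\le t\le p$, then $r\ge c\,t\log(ep/t)$ for an absolute constant $c>0$.*

*Proof.* After deleting dependent rows, the matrix has $r$ rows. By [3], see also [7, Theorem 10.11], recovery of all $2\sigma$-sparse vectors by $\ell_1$-minimization requires $r\ge\sigma\log(p/(4\sigma))/\log9$. We apply this with $\sigma=\lfloor t/2\rfloor$, which proves the claim if $p\ge8t$. Otherwise it follows from $r\ge t$, which holds because the kernel contains no non-zero $t$-sparse vector. ∎
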